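\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Cube}{Cube}
\DeclareMathOperator{\Bx}{Box}

\title{Semiring Matrix Multiplication in $O(n^{4/15})$ Rounds\\ of the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel et al.\ [PODC 2015] multiply $n\times n$ matrices over a semiring in $O(n^{1/3})$ rounds of the congested clique. We reduce this to $O(n^{4/15})$ rounds, with high probability, for every semiring that is known to the nodes and whose elements have $O(\log n)$-bit encodings. As usual in this model, local computation is unrestricted. For polynomially bounded integers we also give deterministic algorithms for:
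\begin{itemize}
\item[--] the min-plus product and exact directed all-pairs distances in $O(n^{4/15})$ rounds,
\item[--] counting zero-weight triangles in $O(n^{4/15})$ rounds, and
\item[--] the products $\sum_k c_{ijk}S_{ik}T_{kj}$, with arbitrary publicly known coefficients, in $O(n^{1/9+\varepsilon})$ rounds, which matches the bound for the ordinary product.
\end{itemize}
The main tool is a linear code for evaluating a polynomial on all triangles. Its exponent does not depend on the degree of the polynomial.
\end{abstract}

\begin{table}[b]
\centering
\begin{tabular}{lll}
\toprule
Problem & This work & Prior work\\
\midrule
matrix product, semiring of size $n^{O(1)}$ & $O(n^{4/15})$, randomised & $O(n^{1/3})$ \cite{CKKLPS}\\
min-plus and max-min product & $O(n^{4/15})$ & $O(n^{1/3})$ \cite{CKKLPS}\\
integer product with public coefficients & $O(n^{1/9+\varepsilon})$ & $O(n^{1/3})$, via \cite{CKKLPS}\\
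\midrule
zero-weight triangle counting & $O(n^{4/15})$ & $O(n^{1/3})$, via \cite{DLP}\\
weighted, directed all-pairs distances & $O(n^{4/15})$ & $O(n^{1/3}\log n)$ \cite{CKKLPS}\\
\bottomrule
\end{tabular}
\caption{Round complexities. All integers have absolute value $n^{O(1)}$.}\label{tab}
\end{table}

\section{Introduction}

The congested clique consists of $n$ nodes. In each synchronous round, every node may send a separate $O(\log n)$-bit message to every other node. Only rounds are counted, and local computation is free.

Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela \cite[Theorem~1]{CKKLPS} showed that two $n\times n$ matrices can be multiplied in this model in $O(n^{1/3})$ rounds over semirings, and in $O(n^{1-2/\omega+\varepsilon})$ rounds over rings, where $\omega$ is the exponent of matrix multiplication. The second exponent has since dropped to $1/9$, because $\omega\le 9/4$ \cite{OAI,ABZ}. The first exponent governs exact weighted shortest paths, and we know of no published improvement to it. We lower it to $4/15<0.267$. Table~\ref{tab} lists the results.

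\subsection{Matrix Multiplication on a Congested Clique}

Throughout, node $i$ holds row $i$ of each input matrix and must output row $i$ of the result. An object is \emph{public} if all nodes know it in advance; it may depend on $n$. Logarithms are binary.

\begin{theorem}\label{thm:main}
Over any public semiring with $n^{O(1)}$ elements, the product of two $n\times n$ matrices can be computed in $O(n^{4/15})$ rounds with high probability. The algorithm never outputs a wrong entry.
\end{theorem}

The only semiring axiom we use is that addition forms a commutative monoid. The theorem rests on a deterministic primitive that we call a \emph{triangle sum}.

\begin{theorem}\label{thm:sum}
Let $S,T,U$ be $n\times n$ matrices of $O(\log n)$-bit labels, and let $\Phi$ be a public integer-valued function of three labels with $|\Phi|\le n^{O(1)}$. The matrix with entries
\[ \sum_{k=1}^n \Phi(S_{ik},T_{kj},U_{ij}) \]
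can be computed deterministically in $O(n^{4/15-\eta})$ rounds, where $\eta=10^{-5}$.
\end{theorem}

We do not improve the ring exponent. Over the integers, we extend it to a larger class of products.

\begin{theorem}\label{thm:coef}
Let $c_{ijk}$ be public integers and let $S,T$ be integer matrices, with all numbers of absolute value $n^{O(1)}$. For every constant $\varepsilon>0$, the matrix with entries $\sum_k c_{ijk}S_{ik}T_{kj}$ can be computed deterministically in $O(n^{1-2/\omega+\varepsilon})$ rounds, where $\omega\le9/4$ is the exponent over $\Q$.
\end{theorem}

\paragraph{Relation to lower bounds.}
The $\tilde\Omega(n^{1/3})$ bound in \cite{CKKLPS} concerns algorithms that combine entries only by the semiring operations. Our algorithms compute with the encodings of the entries, so that bound does not apply.

\subsection{Applications in Subgraph Detection and Distance Computation}

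\begin{corollary}\label{cor:tri}
In a graph with integer edge weights of absolute value $n^{O(1)}$, the triangles of total weight zero can be counted deterministically in $O(n^{4/15})$ rounds.
\end{corollary}

\begin{corollary}\label{cor:apsp}
For integer weights of absolute value $n^{O(1)}$, the following can be computed deterministically in $O(n^{4/15})$ rounds: the min-plus product, the max-min product, and all distances in a directed graph without negative cycles.
\end{corollary}

\subsection{Additional Related Work}

Le Gall \cite{LG} extended the ring algorithm to rectangular and batched products, and obtained faster shortest paths for small weights. Gupta, Suomela and Vahidi \cite{GSV} study rectangular products in the related low-bandwidth model. In the centralised setting, Alman and Vassilevska Williams \cite{AV} recently gave a truly subcubic algorithm for weighted shortest paths.

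Two recent works are closest to our proof. The \emph{shy hash functions} of Bringmann and Gorbachev \cite{BG}, inspired by weak designs \cite{RRV}, add up views of a bit string through different windows and then correct for the unwanted summands. We use the same mechanism and the same exponential overlap sum. OpenAI's proof of $\omega\le9/4$ \cite{OAI} combines Strassen's spectral duality with an inequality for tensors that share a leg; see also \cite{ABZ,Li}. Our Lemma~\ref{lem:share} is a version of that inequality for many legs.

We add three things. A hierarchical correction, modelled on real interpolation of multilinear maps \cite{LP}, makes the saving independent of the number of legs. The windows left over from one correction are reused in the next. Finally, we add up only those views whose windows are suitably aligned.

\section{Matrix Multiplication Algorithms}

If every node sends and receives at most $W$ messages, they can be delivered in $O(1+W/n)$ rounds \cite{Len}. It therefore suffices to bound loads.

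\subsection{Triangle Sums}

\paragraph{Preliminaries.}
Consider $3d$ input \emph{slots}, divided into three \emph{groups} $G_1,G_2,G_3$ of $d$ slots each. Put $\theta=0.89994$. The following code is constructed in Section~\ref{sec:code}.

\begin{theorem}\label{thm:code}
For every $d\ge1$ and $\delta>0$ there are integers $q\ge2$, $L=q^\theta$ and $m\in[q^{3/2},q^{3/2+\delta}]$, and a linear map $E_a\colon\Q^{[q]^2}\to\Q^{[m]\times[L]}$ for each slot $a$, with the following property. For all $I,J,K\in[q]$, the monomial
\begin{equation}\label{eq:mono}
\prod_{a\in G_1}x_a[I,K]\prod_{a\in G_2}x_a[K,J]\prod_{a\in G_3}x_a[I,J]
\end{equation}
is a rational linear combination of the products $\prod_a(E_ax_a)[v,l_a]$, where $v\in[m]$ and $l_a\in[L]$.
\end{theorem}

Fix a small constant $\delta>0$. Choose a constant $d$ such that a label can be cut into $d-1$ chunks of at most $\delta\log n$ bits. Take the code for $d$ and $\delta$, let $e$ be maximal with $m^e\le n$, and put $Q=q^e$. Then $\Omega(n^{1/(3/2+\delta)})\le Q\le n^{2/3}$. The Kronecker powers $E_a^{\otimes e}$ have the property in Theorem~\ref{thm:code} with parameters $Q$, $L^e$ and $m^e$.

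\paragraph{Overview.}
Cut the matrices into $Q\times Q$ grids of blocks of side $\lceil n/Q\rceil$. Cut each label of $S$ into $d$ chunks, one for each slot of $G_1$, and do the same for $T$ and $G_2$. Cut each label of $U$ into $d-1$ chunks, and reserve the last slot of $G_3$ for the output.

For a chunk slot $a$, let $\xi$ range over the pairs (position in a block, chunk value). Let $x_{a,\xi}\in\{0,1\}^{[Q]^2}$ indicate the blocks whose entry at that position has that value in chunk $a$; padding positions get zero. For the output slot, $\xi$ is just a position, and $x_{a,\xi}$ lists formal variables $z_{ij}$. Each slot has $O((n/Q)^2n^\delta)$ indices $\xi$.

By summing over all chunk values, we can write
\begin{equation}\label{eq:form}
\sum_{i,j,k}z_{ij}\,\Phi(S_{ik},T_{kj},U_{ij})
\end{equation}
as a public linear combination of monomials \eqref{eq:mono}, each using one array $x_{a,\xi}$ per slot. Hence \eqref{eq:form} equals $\sum_{v\le m^e}\Psi_v$, where $\Psi_v$ is a public multilinear form in the \emph{shares} $(E_a^{\otimes e}x_{a,\xi})[v,\cdot]$ of node $v$.

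\paragraph{Algorithm description.}
\begin{description}
\item[Step 1: Encoding.] For each chunk slot $a$ and each $\xi$, compute $E_a^{\otimes e}x_{a,\xi}$ and deliver the shares.
\item[Step 2: Local evaluation.] Node $v$ substitutes its shares into $\Psi_v$. This leaves a linear form in its shares of the output slot, and $v$ computes the coefficients of this form.
\item[Step 3: Decoding.] For the output slot $a$, apply the transpose of $E_a^{\otimes e}$ to these coefficients. This gives the coefficient of each $z_{ij}$ in \eqref{eq:form}, which is sent to node $i$.
\end{description}

\paragraph{Analysis.}
A node has at most $W=O(n^{2+\delta}Q^{\theta-2})$ shares. We apply each Kronecker power, or its transpose, in three stages of at most $\lceil e/3\rceil$ factors. A stage consists of independent linear maps with at most $(mL)^{\lceil e/3\rceil}=O(n^{2/3})$ inputs and outputs each. Since $mL\ge q^2$, the total data size is $O(nW)$ at every stage. Spreading the maps evenly gives load $O(W+n)$. Initially a node holds $O(n^{1+\delta})$ indicator values.

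The code has constant size and $e=O(\log n)$. So all numbers have absolute value $n^{O(1)}$ and a common denominator $n^{O(1)}$, and each fits in $O(1)$ messages. As $\delta\to0$, the exponent of $W/n$ tends to
\[ 1-\tfrac23(2-\theta)=\tfrac{4}{15}-4\cdot10^{-5}. \]
A sufficiently small $\delta$ proves Theorem~\ref{thm:sum}.

\subsection{Semiring Matrix Multiplication}

\paragraph{Preliminaries.}
Let $R$ be the semiring and put $\beta=\lceil\log(|R|(n+1))\rceil=O(\log n)$. We may assume $n\ge2\beta+1$. Write $x\preceq y$ if $y=x+r$ for some $r\in R$. This relation is transitive, and two such relations can be added. For an integer $t\ge0$, $tx$ denotes the sum of $t$ copies of $x$.

The first lemma is the integer Carath\'eodory argument of Eisenbrand and Shmonin \cite{ES}. The next two use sampling in the manner of Clarkson \cite{Cla}.

\begin{lemma}\label{lem:sparse}
For $y_1,\dots,y_N\in R$ with $N\le n$, there are integers $t_k\ge0$, at most $\beta$ of them non-zero, with $\sum t_k=N$ and $\sum t_ky_k=\sum y_k$.
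\end{lemma}
\begin{proof}
Take the lexicographically least vector $t$ satisfying both equations. Suppose two distinct subsets of its support have the same size and the same sum. Subtracting the lexicographically larger indicator vector from $t$ and adding the smaller one gives a smaller solution. So the support has at most $|R|(N+1)$ subsets.
\end{proof}

\begin{lemma}\label{lem:basis}
Let $\gamma=2\beta(\beta+1)$. Every $C\subseteq R$ has a subset $B$ with $|B|\le\gamma$ such that each $c\in C$ satisfies
\[ c+\sum_{y\in B}y=\sum_{y\in B}t_y(c)\,y \]
for some integers $0\le t_y(c)\le2\beta+1$.
\end{lemma}
\begin{proof}
Say that $B$ \emph{serves} $c$ if such integers exist. A set serves its own elements and everything its subsets serve. If at most $2\beta$ elements are unserved, add them all to $B$. Otherwise choose $2\beta+1$ unserved elements at random and apply Lemma~\ref{lem:sparse}. A random one of them has coefficient zero with probability above $1/2$, and is then served by the other $2\beta$. So some $2\beta$ elements serve at least half of the unserved ones. Add them to $B$ and repeat. There are at most $\beta+1$ iterations.
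\end{proof}

\begin{lemma}\label{lem:deep}
If $y_1,\dots,y_N\in R$ are exchangeable random elements, $N\le n$ and $t\ge1$, then
\[ \Pr[ty_1\not\preceq y_1+\dots+y_N]\le t\beta/N,\qquad \Pr[y_1\not\preceq y_2+\dots+y_N]\le\beta/N. \]
\end{lemma}
\begin{proof}
Let $J$ be the set of $k$ with $ty_k\not\preceq\sum_l y_l$. When Lemma~\ref{lem:sparse} is applied to $(y_k)_{k\in J}$, all coefficients must be below $t$. Thus $|J|\le t\beta$.

Now let $J$ be the set of $k$ with $y_k\not\preceq\sum_{l\ne k}y_l$. If two subsets of $J$ had the same sum and $k$ belonged to only one of them, then $y_k\preceq\sum_{l\ne k}y_l$. Thus $2^{|J|}\le|R|$. Exchangeability gives both bounds.
\end{proof}

\paragraph{Overview.}
One node draws a uniformly random order of the middle indices and distributes it in two rounds. Fix $(i,j)$, let $c_1,\dots,c_n$ be the terms $S_{ik}T_{kj}$ in this order, and put $u_N=c_1+\dots+c_N$. Node $i$ must learn $u_n$.

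A \emph{query} asks for $\sum_k\phi_z(k,c_k)$, where $\phi_z$ belongs to a public family of polynomially bounded integer functions with $O(\log n)$-bit names $z$. One triangle sum answers a query for every pair $(i,j)$ at once: put the name in $U_{ij}$, and append the rank of $k$ to $S_{ik}$. In particular, a query can read one term. It can also count the terms in an interval that belong to a subset of $R$ with a short name.

\paragraph{Algorithm description.}
Let $\Lambda$ be the least power of two that is at least $4\gamma\beta\log n$. Read the first $2\Lambda$ terms individually. Then, for $N=2\Lambda,4\Lambda,\dots$ below $n$, add the terms $c_k$ with $N<k\le\min(2N,n)$ to the running sum $u$ as follows.
\begin{description}
\item[Step 1: Checking the reserve.] Put $w=u_{N/\Lambda}$, which is already known. Abort unless $\gamma w\preceq u_N$.
\item[Step 2: Forming batches.] For $0\le\ell\le\lceil\log n\rceil$ let $C_\ell=\{c\in R:2^\ell c\preceq w\}$. The \emph{level} of a term is the largest $\ell$ for which it lies in $C_\ell$. Locate the terms outside $C_0$ by binary search, read them and add them to $u$. Again by binary search, cut the terms of level $\ell$ into consecutive batches of $2^\ell$ terms; the last batch may be shorter.
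\item[Step 3: Adding a batch.] Suppose the batch has level $\ell$ and $t$ terms. Let $B$ and $t_y(\cdot)$ be a fixed public choice from Lemma~\ref{lem:basis} for $C_\ell$. For each $y\in B$, query the sum $n_y$ of $t_y(c_k)$ over the batch. Since $t\sum_{y\in B}y\preceq\gamma w\preceq u$, there is an $r$ with $u=r+t\sum_{y\in B}y$. Replace $u$ by $r+\sum_{y\in B}n_y\,y$.
\end{description}

\paragraph{Analysis.}
Summing the identity of Lemma~\ref{lem:basis} over the batch shows that Step~3 is correct. A query is specified by its type, $w$, $\ell$, an interval and $y$, so its name has $O(\log n)$ bits.

Apply Lemma~\ref{lem:deep} to the sums of the $\Lambda$ consecutive blocks of $N/\Lambda$ terms. Step~1 aborts with probability at most $\gamma\beta/\Lambda$. Over all phases, this probability is at most $1/4$.

Write $w=w'+w''$ for the sums of the two halves of the first block, and let $k>N$. If $tc_k\preceq c_k+w'$ and $c_k\preceq w''$, then $tc_k\preceq w$. Lemma~\ref{lem:deep} therefore gives
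\[ \Pr[tc_k\not\preceq w]\le 2(t+1)\beta\Lambda/N\le4t\beta\Lambda/N. \]
So a phase has, in expectation, at most $4\beta\Lambda$ terms outside $C_0$ and at most $8\beta\Lambda+1$ batches on each level below the top. The top level has at most one batch. Each batch or individual term costs $O(\gamma+\log n)$ queries.

The expected number of queries thus has a polylogarithmic bound. We also abort if four times this bound is exceeded. Each pair then succeeds with probability at least $1/2$, and $O(\log n)$ independent repetitions settle all pairs with high probability. The factor $n^{-\eta}$ in Theorem~\ref{thm:sum} absorbs the logarithms. This proves Theorem~\ref{thm:main}.

\subsection{Fast Matrix Multiplication with Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:coef}]
By Ruzsa and Szemer\'edi \cite{RS}, there is a tripartite graph with parts of size $q=n^{1/2+o(1)}$ that is the union of $n$ edge-disjoint triangles and has no other triangle. Identify each index $k\in[n]$ with a triangle $(k_1,k_2,k_3)$. Define $q\times q$ matrices $S',T'$ with entries in $\Q^{q\times q}$ by
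\[ S'_{i_3k_3}[i_1,k_1]=S_{ik},\qquad T'_{k_3j_3}[k_2,j_1]=T_{kj}, \]
with zeros elsewhere. Multiply entries by the public bilinear map
\[ (x\circ y)[a,b]=\sum_{i,j,k:\ i_2=a,\ j_2=b}c_{ijk}\,x[i_1,k_1]\,y[k_2,j_1]. \]

Fix $i,j$ and expand $\sum_h(S'_{i_3h}\circ T'_{hj_3})[i_2,j_2]$. If the term with indices $(i',j',k',h)$ is non-zero, then $(i'_1,i_2,i_3)$, $(j'_1,j_2,j_3)$ and $(k'_1,k'_2,h)$ are triangles. This forces $i'=i$, $j'=j$ and $h=k'_3$. The sum is therefore $\sum_kc_{ijk}S_{ik}T_{kj}$.

A bilinear matrix multiplication algorithm remains valid for any bilinear product of entries, so we can proceed as in \cite{CKKLPS}. A power of a fixed rational algorithm multiplies $t\times t$ block matrices with at most $n$ block products, where $t=\Omega(n^{1/\omega-\varepsilon/3})$. Its coefficients have $O(\log n)$ bits. A block contains $O(q^4/t^2)$ numbers, and each node computes at most one block product. Encoding and decoding apply, to each position within a block, a linear map with at most $n$ inputs and outputs; we spread the positions evenly. The load is $O(q^4/t^2+n)=O(n^{2-2/\omega+\varepsilon})$.
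\end{proof}

\section{Construction of the Code}\label{sec:code}

\subsection{Layouts and Spectral Points}

\paragraph{Preliminaries.}
Fix $d$. A \emph{tensor} is a multilinear map over $\Q$ with one input per slot and one vector-valued output. Write $F\le F'$ if $F$ is obtained from $F'$ by linear maps on the inputs and on the output. If maps whose entries are Laurent polynomials in $\epsilon$ give $F+O(\epsilon)$, then $F$ is a \emph{degeneration} of $F'$. The unit tensor $\langle r\rangle$ is the coordinatewise product on $\Q^r$.

A \emph{spectral point} is a non-negative function $\lambda$ on tensors that is monotone under $\le$, additive under $\oplus$, multiplicative under $\otimes$, and satisfies $\lambda(\langle r\rangle)=r$.

\begin{theorem}[Strassen \cite{Str}; see \cite{CVZ} for tensors of any order]\label{thm:dual}
Spectral points are monotone under degeneration. If $F,F'$ are non-zero and $\lambda(F)\le\lambda(F')$ for all spectral points, then $F^{\otimes N}\le\langle2^{o(N)}\rangle\otimes F'^{\otimes N}$.
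\end{theorem}

A \emph{layout} $\cL$ consists of a finite set $\Omega$ and a space $V_a\subseteq\Q^\Omega$ for each slot. We identify it with the tensor that maps functions $f_a\in V_a$ to their pointwise product. We need two basic families of tensors.
\begin{itemize}
\item For $G\subseteq\{1,2,3\}$, the layout $D_G(K)$ has $\Omega=[K]$. Slots whose group is listed in $G$ get all functions, and the other slots get the constants.
\item The tensor $\Bx((L_a)_a)$ maps vectors $x_a\in\Q^{L_a}$ to $\bigotimes_ax_a$. We write $\Bx(L)$ if all $L_a$ equal $L$.
\end{itemize}
The conclusion of Theorem~\ref{thm:code} says exactly that
\begin{equation}\label{eq:goal}
D_{12}(q)\otimes D_{13}(q)\otimes D_{23}(q)\le\langle m\rangle\otimes\Bx(L).
\end{equation}

Fix a spectral point $\lambda$. A non-decreasing, completely multiplicative function on the positive integers is a power. Hence
\[ \lambda(D_G(K))=K^{p_G},\qquad\lambda(\Bx((L_a)_a))=\prod_aL_a^{s_a} \]
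with $p_G,s_a\in[0,1]$. Put $\sigma_g=\sum_{a\in G_g}s_a$. The layout $D_g(K)$ is obtained from a box by discarding outputs, so $p_g\le\sigma_g$.

\begin{lemma}\label{lem:pull}
Let $\cL,\cL'$ be layouts and let $\pi\colon\Omega\to\Omega'$. Suppose that for each slot there are $L_a$ functions $\chi_{a,l}$ on $\Omega$ such that $V_a$ lies in the span of the functions $\chi_{a,l}\cdot(f\circ\pi)$ with $f\in V'_a$. Then $\lambda(\cL)\le\lambda(\cL')\prod_aL_a^{s_a}$.
\end{lemma}
\begin{proof}
Write $f_a=\sum_l\chi_{a,l}\cdot(f_{a,l}\circ\pi)$, with $f_{a,l}\in V'_a$ depending linearly on $f_a$. The tensor $\cL'\otimes\Bx((L_a)_a)$ outputs all products $\prod_af_{a,l_a}$, and $\prod_af_a$ is a linear function of these.
\end{proof}

If $V'_a$ contains all functions, the hypothesis for slot $a$ holds whenever $V_a$ has dimension at most $L_a$ on each fibre of $\pi$. Indeed, we can choose the $\chi_{a,l}$ fibre by fibre.

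\begin{lemma}\label{lem:share}
Partition $\Omega$ into $\Omega_1,\dots,\Omega_K$, and let $\cL_k$ be the restriction of $\cL$ to $\Omega_k$. Suppose that $V_a=\bigoplus_kV_a|_{\Omega_k}$ for all slots whose group is listed in $G$. Then
\[ \lambda(\cL)\ge\frac{K^{p_G}}{3d}\cdot\frac1K\sum_k\lambda(\cL_k). \]
\end{lemma}
\begin{proof}
We show that $\bigoplus_k\cL_k\otimes D_G(K)$ is a degeneration of $\langle3dK\rangle\otimes\cL$. In the former, a slot listed in $G$ has inputs $f_{a,k,u}\in V_a|_{\Omega_k}$ for $k,u\in[K]$. Any other slot has inputs $f_{a,k}\in V_a|_{\Omega_k}$.

Define $V_a$-valued polynomials $\hat f_a(y)$ of degree below $K$. For a slot listed in $G$, interpolate separately on each $\Omega_k$ so that $\hat f_a(k+\epsilon u)|_{\Omega_k}=f_{a,k,u}$. The direct sum hypothesis permits this, and the coefficients are Laurent polynomials in $\epsilon$. For any other slot, let $\hat f_a(k)$ be the image of $f_{a,k}$ under a fixed linear lift to $V_a$.

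The product $\prod_a\hat f_a(y)$ has degree below $3dK$, so $3dK$ evaluations of $\cL$ determine it linearly. Its value at $y=k+\epsilon u$, restricted to $\Omega_k$, is the required output for $(k,u)$ up to $O(\epsilon)$.
\end{proof}

\paragraph{Cubes with hidden coordinates.}
Let $\cH=(H_1,\dots,H_K)$ be a list of $M/2$-element subsets of $[M]$. The layout $\Cube_g(\cH)$ has $\Omega=\{0,1\}^M\times[K]$. Group $g$ gets the functions $f(v,k)$ that, for each $k$, do not depend on the coordinates of $v$ in $H_k$. The other two groups get all functions of $v$ alone.

Let $\Cube_g(M)$ be the layout for the list of all $M/2$-element subsets, and put
\[ \psi_g(M)=\log\lambda(\Cube_g(M))-p_g\log\binom{M}{M/2}. \]
Since $1\le\lambda(\Cube_g(M))\le|\Omega|\le4^M$, we have $|\psi_g(M)|\le2M$.

\begin{lemma}\label{lem:sym}
For every list $\cH$ of length $K$,
\[ \log\lambda(\Cube_g(\cH))\le\psi_g(M)+p_g\log K+\log(3d). \]
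\end{lemma}
\begin{proof}
Concatenate the images of $\cH$ under all permutations of $[M]$. Every $M/2$-element set occurs equally often, so the resulting layout is $\Cube_g(M)\otimes D_g\bigl(M!\,K/\binom M{M/2}\bigr)$. It consists of $M!$ parts isomorphic to $\Cube_g(\cH)$. Apply Lemma~\ref{lem:share} with $G=\{g\}$ and cancel $(M!)^{p_g}$.
\end{proof}

\subsection{The Main Inequality}

Let $h$ be the binary entropy function, and put
\[ \kappa=0.163,\qquad \iota=1-0.6\,h(7/12)-0.4\,h(3/8). \]
From $h(7/12)=0.979868\ldots$ and $h(3/8)=0.954434\ldots$ we get $0.03030<\iota<0.03031$.

\begin{lemma}\label{lem:main}
For large multiples $M$ of $1000$,
\begin{align*}
&2\psi_1(M/2)+(p_{13}+2\kappa p_{12})M\\
&\qquad\le\psi_2(M)+\Bigl(\tfrac12+\kappa+\tfrac12(\sigma_1+\sigma_3)+\kappa\sigma_2+\iota\sigma_1\Bigr)M+O(\log M).
\end{align*}
The same holds after any permutation of the groups. The implied constant depends only on $d$.
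\end{lemma}

\paragraph{Overview.}
We extend a cube of dimension $M/2$ by $M/2$ coordinates that group~2 does not see, and place these coordinates in many different ways. We then split every input of group~1 into a few pieces and estimate the product of pieces in two ways. Whatever a piece loses in one estimate, it gains in the other. The sum of the two estimates is thus the same for every choice of pieces, and this is why $d$ does not affect the exponent. The first estimate leaves a cube of twice the dimension, so the terms $\psi_g$ will telescope.

\begin{proof}
\emph{Step 1: Choosing the sets.}
Say that a set $X\subseteq[M]$ of size $0.6M$ \emph{fits} a set $H$ of size $M/2$ if $|X\cap H|=0.35M$. In that case $|X\setminus H|=M/4$. The number of sets that fit a given $H$ is
\[ A=\binom{0.5M}{0.25M}\binom{0.5M}{0.35M}. \]
A given $X$ fits a uniformly random $H$ with probability
\[ \varphi=\frac{A}{\binom M{0.6M}}=\frac{\binom{0.6M}{0.35M}\binom{0.4M}{0.15M}}{\binom M{0.5M}}=2^{-\iota M+O(\log M)}. \]
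Put $K=2^{\kappa M}$ and $b=\lceil\log(4K\varphi)\rceil$. For large $M$ we have $1\le b\le0.133M$.

Let $Y,Y'$ be independent uniform $0.35M$-element subsets of $X$, and let $\mu=\mathbb E\,2^{-|Y\setminus Y'|}$. Then $\mu\binom{0.6M}{0.35M}$ is the coefficient of $z^{0.35M}$ in $(1+z)^{0.35M}(1+z/2)^{0.25M}$. Evaluating at $z=2$ gives
\[ \log\mu\le\bigl(0.35\log3-0.1-0.6\,h(7/12)\bigr)M+O(\log M). \]
The constant in parentheses is $-0.13318\ldots$, so $\mu\le2^{-b}$ for large $M$.

Draw $\cH=(H_1,\dots,H_K)$ independently and uniformly. For each $X$, number the indices $k$ for which $X$ fits $H_k$ by $0,1,2,\dots$ in increasing order. If the number of $k$ is below $2^b$, its $b$-bit expansion is the \emph{tag} of $(k,X)$.

For a tagged pair and $0\le r<b$, let $\Gamma_r(k,X)$ be the set of $k'$ such that the tag of $(k',X)$ first differs from that of $(k,X)$ in bit $b-r$. This set has at most $2^r$ elements. Let $\Gamma_b(k,X)$ consist of all $k'$ such that $(k',X)$ is tagged. Call a tagged pair \emph{good} if
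\begin{equation}\label{eq:good}
\sum_{k'\in\Gamma_r(k,X)}2^{-|(X\cap H_k)\setminus H_{k'}|}\le4b\,2^{r-b}\qquad\text{for all }0\le r<b.
\end{equation}

Given that $X$ fits $H_k$, the expected number assigned to $k$ is at most $K\varphi$. So the pair is untagged with probability at most $1/4$. Now condition on the whole set of indices $k'$ for which $X$ fits $H_{k'}$. This fixes the tags, and the corresponding sets $X\cap H_{k'}$ are independent and uniform. By Markov's inequality, each condition in \eqref{eq:good} fails with probability at most $1/(4b)$.

There are always exactly $KA$ fitting pairs, and in expectation at least half of them are good. Fix a list $\cH$ with at least $KA/2$ good pairs.

Define a layout $\cL$ on
\[ \Omega=\{(v,k,X):v\in\{0,1\}^M,\ (k,X)\text{ good}\}. \]
Group~1 gets the functions that, for each $(k,X)$, do not depend on the coordinates in $X\setminus H_k$. Group~2 gets all functions of $k$ and the coordinates outside $H_k$. Group~3 gets all functions of $v$.

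\medskip\noindent\emph{Step 2: A lower bound.}
Let $\cL_k$ be the restriction of $\cL$ to a fixed $k$. Let $\cL_k^*$ be defined like $\cL_k$, but with all $A$ fitting sets $X$. Split $v$ and $X$ into their parts outside and inside $H_k$. This gives
\[ \cL_k^*\cong\Cube_1(M/2)\otimes D_1\Bigl(\tbinom{0.5M}{0.35M}\Bigr)\otimes D_{13}(2^{M/2}). \]

The permutations of $[M]$ that preserve $H_k$ are automorphisms of $\cL_k^*$, and they act transitively on the fitting sets. Suppose that a fraction $\alpha_k>0$ of these sets is good. Then $\lfloor(\ln A)/\alpha_k\rfloor+1$ random images of the good sets cover all fitting sets with positive probability. So $\cL_k^*$ is obtained from a direct sum of that many copies of $\cL_k$, and
\[ \lambda(\cL_k)\ge\alpha_k\lambda(\cL_k^*)/(1+\ln A). \]
This also holds if $\alpha_k=0$. The average of the $\alpha_k$ is at least $1/2$. Lemma~\ref{lem:share} with $G=\{1,2\}$ now yields
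\begin{equation}\label{eq:low}
\log\lambda(\cL)\ge\psi_1(M/2)+p_1\log A+\tfrac12p_{13}M+\kappa p_{12}M-O(\log M).
\end{equation}

\medskip\noindent\emph{Step 3: Splitting the inputs.}
For an input $f$ of group~1 and $0\le r\le b$, put
\[ f^{(r)}(v,k,X)=\sum_{\substack{k'\in\Gamma_r(k,X)\\(k',X)\text{ good}}}f(v,k',X). \]
The sets $\{k\},\Gamma_0,\dots,\Gamma_{b-1}$ partition $\Gamma_b$, so $f=f^{(b)}-\sum_{r<b}f^{(r)}$.

For a tuple $\mathbf r=(r_a)_{a\in G_1}$, let $\cL_{\mathbf r}$ be $\cL$ with the space of each slot $a\in G_1$ replaced by its image under $f\mapsto f^{(r_a)}$. Multilinearity gives $\cL\le\bigoplus_{\mathbf r}\cL_{\mathbf r}$. There are $(b+1)^d$ tuples, so we can fix one with
\begin{equation}\label{eq:piece}
\log\lambda(\cL)\le\log\lambda(\cL_{\mathbf r})+O(\log M).
\end{equation}

\medskip\noindent\emph{Step 4: The first upper bound.}
The function $f^{(r)}$ depends only on $v$, $X$ and the first $b-r$ bits of the tag. Apply Lemma~\ref{lem:pull} with
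\[ \cL'=\Cube_2(\cH)\otimes D_1\Bigl(\tbinom M{0.6M}\Bigr) \]
and with $\pi$ the inclusion of triples $(v,k,X)$. In $\cL'$, group~1 has all functions of $(v,X)$. So for $a\in G_1$ we can use the $2^{b-r_a}$ indicators of tag prefixes. The other slots need only the constant function. By Lemma~\ref{lem:sym} and $\binom M{0.6M}=A/\varphi$,
\begin{equation}\label{eq:up1}
\log\lambda(\cL_{\mathbf r})\le\psi_2(M)+\kappa p_2M+p_1(\log A+\iota M)+\sum_{a\in G_1}s_a(b-r_a)+O(\log M).
\end{equation}

\medskip\noindent\emph{Step 5: The second upper bound.}
Apply Lemma~\ref{lem:pull} with $\cL'=\langle K2^{M/2}\rangle\otimes D_1(A)$. The first component of $\pi(v,k,X)$ consists of $k$ and the coordinates of $v$ outside $H_k$. The second is the position of $X$ among the sets that fit $H_k$. Group~2 needs only the constant function. Group~3 needs the $2^{M/2}$ indicators of the values of $v$ on $H_k$.

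Group~1 has all functions in $\cL'$, so we bound its dimensions on the fibres of $\pi$. On a fibre, only the coordinates in $H_k$ vary. The summand $f(v,k',X)$ ignores those in $(X\cap H_k)\setminus H_{k'}$. By \eqref{eq:good}, the functions $f^{(r)}$ with $r<b$ therefore span a space of dimension at most $4b\,2^{M/2+r-b}$ on the fibre. This bound also holds for $r=b$, because the fibre has $2^{M/2}$ points. Hence
\begin{equation}\label{eq:up2}
\log\lambda(\cL_{\mathbf r})\le\bigl(\kappa+\tfrac12+\tfrac12\sigma_3\bigr)M+p_1\log A+\sum_{a\in G_1}s_a\bigl(\tfrac M2+r_a-b\bigr)+O(\log M).
\end{equation}

Add \eqref{eq:up1} and \eqref{eq:up2}. The two sums over $a$ combine to $\sigma_1M/2$. Compare the result with twice \eqref{eq:low}, using \eqref{eq:piece}. The terms $2p_1\log A$ cancel, and $p_1\le\sigma_1$, $p_2\le\sigma_2$ give the claim. The construction can be carried out with the groups in any order.
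\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $p$ be the average of $p_{12},p_{13},p_{23}$, and let $\sigma$ and $\psi$ be the averages of the $\sigma_g$ and the $\psi_g$. Average Lemma~\ref{lem:main} over the six orders of the groups and divide by $M$:
\[ \frac{\psi(M/2)}{M/2}-\frac{\psi(M)}M+(1+2\kappa)p\le\frac12+\kappa+(1+\kappa+\iota)\sigma+O\Bigl(\frac{\log M}M\Bigr). \]
Average this over $M=1000\cdot2^j$ for $J<j\le2J$, and let $J\to\infty$. The first two terms telescope, and they vanish in the limit because $\psi(M)/M$ is bounded. Since
\[ \frac{1+\kappa+\iota}{1+2\kappa}<\frac{1.19331}{1.326}<0.89994=\theta, \]
we obtain $p\le\frac12+\theta\sigma$.

For $q_0=2^{100000}$, both $q_0^{3/2}$ and $q_0^\theta$ are integers. We have shown that every spectral point satisfies
\[ \lambda\bigl(D_{12}(q_0)\otimes D_{13}(q_0)\otimes D_{23}(q_0)\bigr)=q_0^{3p}\le q_0^{3/2+3\theta\sigma}=\lambda\bigl(\langle q_0^{3/2}\rangle\otimes\Bx(q_0^\theta)\bigr). \]
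By Theorem~\ref{thm:dual}, \eqref{eq:goal} holds with $q=q_0^N$, $L=q^\theta$ and $m=2^{o(N)}q^{3/2}$. Take $N$ large enough that $m\le q^{3/2+\delta}$.
\end{proof}

\section{Upper Bounds for Graph Problems}

\subsection{Weighted Triangles}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
Let $S=T=U$ be the weight matrix, with a special label for missing edges and for the diagonal. Let $\Phi$ indicate that all three labels are weights and that they sum to zero. Apply Theorem~\ref{thm:sum}, and let every node broadcast its row sum. The total is six times the required count.
\end{proof}

\subsection{Shortest Paths}

\begin{proof}[Proof of Corollary~\ref{cor:apsp}]
Let $\Phi(s,t,u)$ indicate that $s+t\le u$. One triangle sum then compares every entry of the min-plus product with a threshold of its own. A simultaneous binary search finds all entries with $O(\log n)$ triangle sums; an entry is infinite if it exceeds the largest possible finite value. For the max-min product, use the condition $\min(s,t)\ge u$ instead.

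For distances, put zeros on the diagonal of the weight matrix and square it $\lceil\log n\rceil$ times under the min-plus product, as in \cite{CKKLPS}. Finite entries remain of absolute value $n^{O(1)}$. The total cost is $O(n^{4/15-\eta}\log^2n)=O(n^{4/15})$ rounds.
\end{proof}

\section{Conclusions}

Linear coding reduces the communication needed for a matrix product even when the entries have no linear structure. The constants hidden in our bounds come from Theorem~\ref{thm:dual}, and we have not estimated them. We do not know whether semirings can reach the ring exponent $1/9$, or whether Theorem~\ref{thm:main} can be made deterministic for every semiring of polynomial size.

\end{document}
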